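# How much less is different: a second absorbing transition in strongly coupled sparse networks with inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse random networks of stochastic neurons, mean-field theory places the onset of activity at a coupling that does not depend on the inhibitory weight. Here we ask whether the active phase has another boundary that does. We consider $N$ neurons with $K$ fixed random inputs each. There is no membrane memory, threshold or external drive, and inhibition dominates on average. For $N^{\epsilon}\le K\le N^{1-\epsilon}$ and an excitatory coupling $\Gamma J$ of order $\ln N$, we prove that there is a sharp transition as $N\to\infty$ at $\Lambda(g)\,\Gamma J\sim\ln(N/K)$. Here $\Lambda$ is an explicit function of the relative inhibitory weight $g$. After a weak stimulus of random size, activity lasts at least $\exp(N^c)$ steps below this coupling and $O(\ln N/\ln\ln N)$ steps above it. The line can be crossed by changing $g$ alone, although $K/N\to0$. For neurons without a refractory period, we also prove fast extinction for degrees down to $K\gg\ln N$ and for all stronger couplings with $\Gamma J\ll K$.

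---

Many models of cortical criticality rest on an absorbing transition (AT) between silence and self-sustained activity. Menesse and Kinouchi [1] pointed out that the parameters which control this transition depend on the wiring. On a complete graph, raising the inhibitory weight silences the network. On a sparse random graph, their tree-like mean field and their simulations give a critical line in which this weight does not appear. They conclude that stronger inhibition cannot silence an active sparse network, and they suggest $K/N\approx0.03$ as the border between low and high connectivity.

Earlier work supports this picture. Larremore *et al.* [2] found that inhibitory nodes make activity effectively ceaseless, and estimated a lifetime exponential in $N/K$ from a Fokker–Planck equation. Buendía *et al.* [3] described a low-activity phase that input fluctuations sustain in sparse networks.

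The critical line of Ref. [1] tells us when a small amount of activity grows. It does not tell us whether the network survives that growth. We therefore ask how sparse a network must be for inhibition to be unable to silence it. The answer is that $N/K$ must be exponentially large in the excitatory coupling, at a rate set by the inhibitory weight.

We use the model of Ref. [1] with leakage parameter $\mu=0$, zero threshold and no external input. There are $N_E=pN$ excitatory and $N_I=qN$ inhibitory neurons, with $p,q>0$ and $p+q=1$. Each neuron independently chooses $K_E=pK$ excitatory and $K_I=qK$ inhibitory inputs, uniformly and without repetition among the other neurons. The graph then stays fixed.

Let $X_i[t]\in\{0,1\}$ be the state of neuron $i$, and let $m_E,m_I$ count its active inputs at time $t$. Given $X[t]$, the neurons fire independently at time $t+1$ with probability

$$\Phi=f(\gamma Z_+),\qquad Z=m_E-gm_I,\qquad \gamma=\Gamma J/K. \tag{1}$$

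Here $\Gamma$ is the gain, $J$ and $W=gJ$ are the excitatory and inhibitory weights, and $Z_+=\max(Z,0)$. This is the Larremore *et al.* model. In the Gerstner–Galves–Löcherbach (GGL) model, $\Phi$ is multiplied by the refractory factor $1-X_i[t]$.

We assume that $f:[0,\infty)\to[0,1]$ is nondecreasing and that $x-x^2\le f(x)\le x$. This includes the rational function $x/(1+x)$ and the linear saturating function $\min(x,1)$. Throughout we take $g>p/q$, the region where the complete graph mean field is silent for every $J$.

In terms of the firing density $\rho$ and the mean number $u=K\rho$ of active inputs, the tree-like mean field of Ref. [1], without the refractory factor, is the map

$$u\mapsto T(u)=K\,\mathbb E\,\Phi,\qquad m_\alpha\sim\mathrm{Bin}(K_\alpha,u/K)\ \text{ independent},\quad \alpha=E,I. \tag{2}$$

Activity starts at $T'(0)=K_Ef(\gamma)=1$, whatever $g$ is. For large $K$ we have $T(u)\approx\Gamma J\,F(u)$, where

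$$F(u)=\mathbb E\big[\mathrm{Poi}(pu)-g\,\mathrm{Poi}(qu)\big]_+$$

and the Poisson variables are independent. Such a Poisson description was used in Ref. [2]. We define

$$\kappa(g)=1-p\Big(1+\frac1g\Big)\Big(\frac{qg}{p}\Big)^{1/(1+g)},\qquad \Lambda(g)=\kappa(g)\,\max_{u\ge0}F(u). \tag{3}$$

These quantities have a simple meaning. The largest burst that the network produces by itself has $u\approx\Gamma J\max F$. During a burst, only a fraction of about $e^{-\kappa u}$ of the neurons receives net excitation. The largest burst is thus followed by about $(N/K)e^{-\Lambda\Gamma J}$ spikes, which may be fewer than one.

This reasoning leaves two gaps. The map must be shown to describe a fixed graph that is full of short loops. It must also be shown that the activity, whose dynamics strongly amplifies errors, actually reaches a lethal burst. The Supplemental Material closes both gaps.

We fix $p,g,f$ and a small $\epsilon>0$, and let $N\to\infty$ with

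$$K\le N^{1-\epsilon},\qquad \frac{\Gamma J}{K}\to0,\qquad \frac{\Gamma J}{\ln(N/K)}\to a\in(0,\infty]. \tag{4}$$

At time zero each neuron fires independently with probability $\rho_0$. We draw $\rho_0$ uniformly from $[\bar\rho/2,\bar\rho]$, where $\bar\rho$ is any sequence with $N^{\epsilon-1}\le\bar\rho\le1/K$. The stimulus gives each neuron at most one active input on average, so any burst is built by the network. Let $\tau$ be the first time at which no neuron fires. Probabilities refer to the graph, the stimulus and the spikes together.

**Theorem 1.** *Assume (4), $K\ge N^\epsilon$ and $a<\infty$. The following holds in both the GGL and the Larremore et al. model.*

*(i) If $a\Lambda(g)<1$, then $\mathbb P(\tau>e^{N^c})\to1$ for some $c>0$.*

*(ii) If $a\Lambda(g)>1$, then*
$$\lim_{A\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\tau>A\frac{\ln N}{\ln\ln N}\Big)=0 .$$

**Theorem 2.** *Assume only (4), and consider the Larremore et al. model.*

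*(i) If $a\Lambda(g)<1$, then $\mathbb P(\tau>c\ln N)\to1$ for some $c>0$.*

*(ii) If $a\Lambda(g)>1$, including the case $a=\infty$, then*
$$\lim_{A\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\tau>A\frac{\ln N}{\ln(\Gamma J)}\Big)=0 .$$

To leading order, the second AT therefore lies at

$$(\Gamma J)_c=\frac{\ln(N/K)}{\Lambda(g)} . \tag{5}$$

The function $\Lambda$ is continuous and satisfies

$$0<\Lambda(g)\le\frac{qg-p}{e},\qquad \lim_{g\to\infty}\Lambda(g)=\frac pe . \tag{6}$$

Fix any finite $a>e/p$ in Theorem 1. By (6), the network is active when $g$ is slightly above $p/q$ and silent when $g$ is large. Thus the inhibitory weight is a control parameter even for $K=N^{0.01}$. For $p=0.8$ and large $g$, Eq. (5) gives $(\Gamma J)_c\approx3.4\ln(N/K)$.

Theorem 2 covers the synaptic scaling of balanced networks [4], $\Gamma J=J_0\sqrt K$, here without external drive. Under this scaling the Larremore *et al.* model falls silent whenever, for some $\delta>0$,
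$$(1+\delta)\Big[\frac{\ln(N/K)}{J_0\Lambda(g)}\Big]^2\le K\le N^{1-\epsilon}.$$
A degree of order $\ln^2N$ is then enough for the sparse network to be silent, as the complete graph is.

The mechanism has precedents. As $g\to\infty$, the map becomes the Ricker map $u\mapsto\Gamma Jp\,ue^{-qu}$, and extinction after an overshoot is a familiar idea in ecology [5]. In neuronal models, population fluctuations that end self-sustained activity were studied by Kriener *et al.* [6], and large excursions that return to silence by Corral López *et al.* [7].

The closest rigorous results that we know concern branching annihilating random walks, whose mean field is also a Ricker map. Perl, Sen and Yadin [8] proved an exponentially long lifetime on the complete graph at a fixed supercritical branching rate. Birkner *et al.* [9] proved survival on lattices of long range. They also proved extinction at branching rates so large that a single particle leaves fewer than one surviving child on average, a bound that they do not expect to be sharp. In our silent phase a single spike has many descendants. The extinction is collective, and its threshold matches the one for survival.

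The proofs also justify the map (2) outside its usual domain. The classical argument for such maps requires the ancestors of a neuron to form a tree, which limits it to times of order $\ln N/\ln K$ [10]. This is a bounded number of steps when $K\ge N^\epsilon$. Amari, Yoshida and Kanatani [11] treated the related problem for random threshold networks. We control each step of the map for a time $\exp(N^c)$ in the setting of Theorem 1, and for a time $c\ln N$ in the setting of Theorem 2.

Our results have some limits. They concern a joint limit, and at fixed $K$ the line (5) moves to infinite coupling as $N$ grows. They therefore leave the onset line of Ref. [1] untouched. We do not treat $a\Lambda=1$, and we do not prove that $\Lambda$ is monotone. Extinction is proved for typical stimulus sizes, not for every one. For degrees smaller than any power of $N$, our survival bound is only logarithmic. Finite-size corrections to (5) may be substantial.

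In conclusion, the active phase of a sparse inhibition-dominated network has a second boundary at strong coupling. The first boundary is decided by isolated spikes, which rarely meet inhibition. The second is decided by the largest burst, in which almost every neuron meets it. Sparseness protects activity from inhibition only while $\ln(N/K)$ exceeds $\Lambda(g)\Gamma J$, so no fixed value of $K/N$ separates low from high connectivity at all couplings.

### References

[1] G. Menesse and O. Kinouchi, Phys. Rev. E **108**, 024315 (2023); arXiv:2302.07927.

[2] D. B. Larremore, W. L. Shew, E. Ott, F. Sorrentino and J. G. Restrepo, Phys. Rev. Lett. **112**, 138103 (2014).

[3] V. Buendía, P. Villegas, S. di Santo, A. Vezzani, R. Burioni and M. A. Muñoz, Sci. Rep. **9**, 15183 (2019).

[4] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[5] A. A. Berryman and J. A. Millstein, Trends Ecol. Evol. **4**, 26 (1989).

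[6] B. Kriener *et al.*, Front. Comput. Neurosci. **8**, 136 (2014).

[7] R. Corral López, V. Buendía and M. A. Muñoz, arXiv:2203.16374.

[8] I. Perl, A. Sen and A. Yadin, Ann. Appl. Probab. **25**, 3139 (2015).

[9] M. Birkner, A. Callegaro, J. Černý, N. Gantert and P. Oswald, arXiv:2304.09127.

[10] B. Derrida and G. Weisbuch, J. Physique **47**, 1297 (1986); H. J. Hilhorst and M. Nijmeijer, J. Physique **48**, 185 (1987).

[11] S. Amari, K. Yoshida and K. Kanatani, SIAM J. Appl. Math. **33**, 95 (1977).

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications* (Springer, 1998).

[13] W. de Melo and S. van Strien, *One-Dimensional Dynamics* (Springer, 1993).

[14] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[15] H. Finner, Ann. Probab. **20**, 1893 (1992).

[16] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, Random Struct. Algorithms **47**, 99 (2015).

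[17] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[18] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).

---

# Supplemental Material

We write
$$\lambda=\Gamma J,\quad \ell=\ln\lambda,\quad M=N/K,\quad L=\ln M,\quad B=2\max F,\quad s=\frac{\ln(qg/p)}{1+g}.$$
The number $s>0$ maximizes the strictly concave function $1-pe^t-qe^{-gt}$, and the maximum is $\kappa\in(0,1)$. By (4), we have $\epsilon\ln N\le L\le\ln N$, $\ell\to\infty$ and $\ell\le L/\epsilon$. All statements are for large $N$. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

## I. Analytical calculations

### A. The tree-like map at strong coupling

Let $G(y)=\ln T(e^y)$.

**Lemma 1.** *There is a constant $b>0$ with the following properties.*

*(a) The function $G(y)-\ell-\ln F(e^y)$ and its first two derivatives tend to zero uniformly on each half-line $(-\infty,y_1]$. For $y\le-b$, we have $|G'-1|+|G''|\le Ce^y\le\frac12$.*

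*(b) For $b\le y\le\ln(B\lambda)$,*
$$G(y)\ge\ell-2\kappa e^y,\qquad \tfrac12\kappa e^y\le-G'(y)\le2\kappa e^y,\qquad |G''(y)|\le e^{2y}.$$

*(c) For all $u\in[0,K]$, we have $T(u)\le(\lambda/s)e^{-\kappa u}$. Moreover $\max T\sim\lambda\max F$, and for each $\delta>0$,*
$$c_\delta e^{-\delta u}\le\frac{T(u)}{\lambda ue^{-\kappa u}}\le C\qquad(0<u\le B\lambda).$$

*Proof.* Write $T(u)/\lambda$ as a sum over the values $(j,k)$ of $(m_E,m_I)$. For complex $u$, each term is bounded by $j|u|^{j+k}e^{|u|}/(j!\,k!)$ and converges to the corresponding term of $F$. Hence $T(u)/(\lambda u)\to F(u)/u$ uniformly on discs, with all derivatives. The limit is entire, positive on $[0,\infty)$, and equal to $p$ at zero. This proves (a).

The first bound in (c) follows from $K\Phi\le\lambda Z_+\le(\lambda/s)e^{sZ}$ and $\mathbb Ee^{sZ}\le e^{-\kappa u}$. For the remaining claims it suffices to show that, along any sequence with $N\to\infty$ and $u=e^y\to\infty$, $u\le B\lambda$,

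$$T(u)=\lambda e^{-\kappa u+o(u)},\qquad G'(y)=-\kappa u+o(u),\qquad G''(y)=o(u^2). \tag{S1}$$

Here $\rho=u/K\to0$, so $u^{-1}\ln\mathbb Ee^{tZ}\to pe^t+qe^{-gt}-1$ for every real $t$. By the Gärtner–Ellis theorem [12], $Z/u$ obeys a large deviation principle at speed $u$, whose rate is the Legendre transform of this limit. The rate is continuous and equals $\kappa$ at zero, so $\mathbb P(Z\ge1)\ge e^{-\kappa u-o(u)}$. Since $K\Phi\ge\lambda/2$ when $Z\ge1$, the first part of (S1) follows.

Let $\hat{\mathbb P}$ and $\tilde{\mathbb P}$ be the laws of the inputs reweighted by $\Phi$ and by $e^{sZ}$, respectively. By what we have just proved, $d\hat{\mathbb P}/d\tilde{\mathbb P}\le e^{o(u)}$. Under $\tilde{\mathbb P}$, the count $m=m_E+m_I$ is a sum of independent Bernoulli variables with total mean $(1-\kappa+o(1))u$. It deviates from this mean by $xu$ with probability at most $2e^{-cu\min(x,x^2)}$. Hence $m/u\to1-\kappa$ in $L^2(\hat{\mathbb P})$. Differentiating (2) gives
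$$G'=\frac{\hat{\mathbb E}m-u}{1-\rho},\qquad G''=\frac{\widehat{\mathrm{Var}}\,m+\rho\,\hat{\mathbb E}m-u}{(1-\rho)^2},$$
which completes (S1). ∎

In particular, $|G'|\le C(1+e^y)$ and $|G''|\le C(1+e^y)^2$ for $e^y\le B\lambda$. By (a) and (b), the analytic function $F(e^y)$ has all its critical points in $[-b,b]$, so it has finitely many.

We can now check Eq. (6). The inequality $z_+\le e^{sz}/(es)$ gives $F(u)\le e^{-\kappa u}/(es)$, and concavity gives $\kappa\le s(qg-p)$. These imply the upper bound on $\Lambda$. The same decay, with the joint continuity of $F$ in $(u,g)$, shows that $\Lambda$ is continuous. As $g\to\infty$, we have $\kappa\to q$, and $F(u)$ decreases to $pue^{-qu}$, uniformly by Dini's theorem on $[0,\infty]$. Thus $\Lambda\to p/e$.

### B. Typical orbits reach a lethal burst

**Lemma 2.** *Let $a\Lambda>1$, $y_0=\ln(K\rho_0)$ and $y_{t+1}=G(y_t)$. For each $\delta>0$ there are $\eta\in(0,\epsilon/2]$ and $A<\infty$ such that, with probability at least $1-\delta$, some $n\le AL/\ell$ satisfies*
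$$y_0,\dots,y_n\ge-(1-\eta)L,\qquad y_{n+1}\le-(1+\eta)L .$$

*Proof.* We use inverse branches with bounded distortion, a standard tool for interval maps [13].

Let $y^*$ maximize $F(e^y)$. Choose $d>0$ such that $a\kappa F(e^y)>1$ on $\mathcal D=[y^*-2d,y^*+2d]$, and put $\mathcal D'=[y^*-d,y^*+d]$. By Lemma 1(a,c),

$$G(G(y))\le-\big(\kappa F(e^y)+o(1)\big)\lambda\le-L\qquad(y\in\mathcal D). \tag{S2}$$

Let $\mathcal B$ be the $\zeta$-neighborhood of the critical points of $F(e^y)$, where $\zeta<1$ will be fixed later. Outside the $\zeta/2$-neighborhood we have $|G'|\ge c_\zeta$. Constants without a subscript will not depend on $\zeta$.

*Step 1: excursions.* Set
$$\omega=-\ell/2,\qquad \Omega=(\omega,G(\omega)],\qquad \tilde\Omega=[-\ell/2-1,\ \ell/2+1].$$
Note that $G(\omega)=\ell/2+\ln p+o(1)$. A point $y\le\omega$ climbs by steps of size $\ell+O(1)$ until it lands in $\Omega$.

For $w\in\Omega$, define its *crash point* by $z(w)=w$ if $G(w)\le G(\omega)$, and $z(w)=G(w)$ otherwise. In the first case $z>b$, because $G>G(\omega)$ on $(\omega,b]$. In the second case $e^z\ge c\sqrt\lambda$, so $G(z)<\omega$. In both cases,
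$$G(z)\le G(\omega),\qquad \ell/(4\kappa)\le e^z\le0.6\,B\lambda .$$
From $G(z)$ the orbit climbs back to $\Omega$, possibly in zero steps. By Lemma 1(b), the whole excursion takes at most $Ce^z/\ell$ steps.

*Step 2: inverse branches.* Let $w\in\Omega\setminus\mathcal B$. We pull $\tilde\Omega$ back along the excursion of $w$.

Along the climb, the $k$th preimage lies in $(-\infty,-k\ell/3]$. By Lemma 1(a), the inverse of the whole climb has first derivative $1+o(1)$ and second derivative $o(1)$. We obtain an interval around $G(z)$ that has length at most $2\ell$ and lies below $\ell/2+1$.

This interval has a preimage around $z$ in the decreasing branch $[b,\ln(B\lambda)]$, since $G(b)=\ell+O(1)$ and $G(z)-G(\ln(B\lambda))\ge c\lambda$. On the preimage, Lemma 1(b) shows that $e^y\ge\ell/(5\kappa)$ and that $e^y$ varies by at most $4\ell/\kappa$. Hence $|G'|$ is comparable to $e^z$ there, $|G''|\le C|G'|^2$, and the length is at most $C\ell e^{-z}$.

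If $z=G(w)$, one more pullback is needed. The interval now has length at most $C\ell/\sqrt\lambda$. Also $e^w\le C\ell$, because $G(w)>0$. Within distance $\zeta/2$ of $w$ we therefore have $|G'|\ge c_\zeta$ and $|G''|\le C\ell^2$. The last preimage exists, has length at most $C_\zeta\ell/\sqrt\lambda$, and adds $o(1)$ to the distortion.

We have constructed an inverse branch $\psi_w$ on $\tilde\Omega$ with

$$|\psi_w'|\le C/\ell,\qquad |\psi_w''/\psi_w'|\le C,\qquad \max|\psi_w'|\le C\min|\psi_w'| . \tag{S3}$$

Its image contains $w$ and has bounded length. The length is $o(1)$ unless $b<w<\ell/4$. Thus $\psi_w(\tilde\Omega)\subset\tilde\Omega$. If also $w\notin\mathcal D$, then none of the preimages constructed in this step meets $\mathcal D'$.

*Step 3: counting visits.* Let $w_0,w_1,\dots$ be the successive visits of the orbit to $\Omega$. Let $k_*$ be the first index with $w_k\in\mathcal B\cup\mathcal D$. We claim that for every Borel set $S\subset\Omega$, with $|S|$ its Lebesgue measure,

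$$\mathbb E\,\#\{k\le k_*:\ w_k\in S\}\le C|S| . \tag{S4}$$

By the estimate on climbs, $w_0$ has a bounded density supported in at most two intervals of length at most one. This handles $k=0$.

For $1\le k\le k_*$, let $t$ be the time from $w_0$ to $w_k$, and put $Y=\psi_{w_0}\circ\dots\circ\psi_{w_{k-1}}(\tilde\Omega)$. Then $w_0\in Y$, $|Y|\le C$, and the iterate $G^t$ maps $Y$ diffeomorphically onto $\tilde\Omega$. By (S3), the oscillation of $\ln|(G^t)'|$ on $Y$ is at most
$$C+C\sum_{j\ge1}(C/\ell)^j(\ell+2)\le C .$$
With $Y'=Y\cap G^{-t}\mathcal D'$, it follows that $|Y\cap G^{-t}S|\le C|S|\,|Y'|$.

Consider all pairs $(t,Y)$ that arise from some initial point. Distinct intervals with the same $t$ have disjoint interiors, because each is mapped diffeomorphically onto $\tilde\Omega$. By the last sentence of Step 2, points of $Y'$ enter $\mathcal D'$ for the first time at time $t$. So all the sets $Y'$ are disjoint. They lie within a bounded distance of the support of $w_0$, and hence $\sum|Y'|\le C$. Summing over the pairs proves (S4).

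*Step 4: conclusion.* Taking $S=\Omega$ in (S4) shows that $k_*<\infty$ almost surely. Taking $S=\mathcal B$, we can fix $\zeta$ so that $w_{k_*}\in\mathcal D\setminus\mathcal B$ with probability at least $1-\delta/3$. We work on this event.

The set $\Omega\setminus\mathcal B$ has a bounded number of components, and $|G'|\ge c_\zeta$ on each. Hence (S4) gives, for every Borel set $S$,

$$\mathbb E\,\#\{k\le k_*:\ w_k\notin\mathcal B,\ z(w_k)\in S\}\le C_\zeta|S| . \tag{S5}$$

For $\eta\le\epsilon/2$ we have $y_0\ge-(1-\eta)L$. Let $n+1$ be the first time at which the orbit is below this level. By (S2), it comes at most two steps after the visit $w_{k_*}$. The orbit decreases only at crash points, so $y_n=z(w_k)$ for some $k\le k_*$.

On the set $\{z\in[b,\ln(B\lambda)]:|G(z)+L|\le\eta L\}$, Lemma 1(b) gives $|G'|\ge L/8$. Its measure is therefore at most $16\eta$. By (S5), for small $\eta$ we have $y_{n+1}\le-(1+\eta)L$, except with probability $\delta/3$.

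Finally, the initial climb takes at most $CL/\ell$ steps. Each excursion completed by time $n$ has $G(z)\ge-L$, and hence $e^z\le CL$. By Step 1 and (S5), the expected total duration of these excursions is at most
$$C_\zeta\int_{e^z\le CL}\frac{e^z}{\ell}\,dz\le C_\zeta L/\ell .$$
Markov's inequality gives $n\le AL/\ell$ for large $A$, except with probability $\delta/3$. ∎

### C. From the map to the lifetime

Let $0<\eta\le\epsilon/2$. We say that the network *$\eta$-follows the map until time $t_N$* if there are $c>0$ and random numbers $u[t]$ for which the following holds with probability tending to one. Initially $|u[0]/(K\rho_0)-1|\le N^{-c}$. For every $t\le t_N$, up to and including the first time with $T(u[t])<M^{\eta-1}$:

- **(F1)** if $T(u[t])\ge M^{\eta-1}$, then $X[t]\neq0$ and $|u[t+1]/T(u[t])-1|\le N^{-c}$;
- **(F2)** if $T(u[t])\le M^{-\eta-1}$, then $X[t+1]=0$.

**Lemma 3.** *In the setting of Theorem 1, for every such $\eta$ the network $\eta$-follows the map until time $\exp(N^c)$, for some $c>0$.*

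**Lemma 4.** *In the setting of Theorem 2, for every such $\eta$ the network $\eta$-follows the map until time $c\ln N$, for some $c>0$.*

These lemmas are proved in Secs. I.D and II. We first deduce the theorems.

*Proof of part (i) of both theorems.* Choose $\eta$ with $a\Lambda<1-\eta$. Consider the interval
$$\big[\tfrac12M^{\eta-1},\ (1+N^{-c})\max T\big],$$
which contains $u[0]$. At its points $u\le1$ we have $T(u)\ge c\lambda u$. At its points $u\ge1$, Lemma 1(c) gives $T(u)\ge M^{-a\Lambda-o(1)}$. So $T\ge M^{\eta-1}$ on the whole interval. By (F1), $u[t]$ stays in the interval and $X[t]\ne0$ for all $t\le t_N$. ∎

*Proof of part (ii) of both theorems.* Take $\eta$ and $n\le AL/\ell=o(\ln N)$ from Lemma 2, and use that the network $(\eta/2)$-follows the map.

Lemma 1(c) gives $y_{t+1}\le y_t+\ell+C-\kappa e^{y_t}$. Summing over $t<n$, we find $\sum_{t<n}e^{y_t}=O(L)$. Since $n=o(L)$, the inequality of arithmetic and geometric means yields

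$$\prod_{t<n}C(1+e^{y_t})=N^{o(1)} . \tag{S6}$$

Let $\Delta_t=|\ln u[t]-y_t|$. As long as $\Delta_t\le1$,
$$|\ln T(u[t])-y_{t+1}|\le C(1+e^{y_t})\Delta_t .$$
By induction using (S6), (F1) applies at every $t<n$, and $\Delta_t\le N^{-c+o(1)}$ for all $t\le n$.

At the last step, Lemma 1(c) gives $\kappa e^{y_n}\le\ell+C-y_{n+1}\le C|y_{n+1}|$. Therefore
$$\ln T(u[n])=(1+o(1))\,y_{n+1}\le-(1+\eta/2)L .$$
By (F2), $\tau\le n+1$. This holds with probability at least $1-\delta-o(1)$, and $\delta$ is arbitrary. In Theorem 1 we have $\ell\sim\ln\ln N$. ∎

### D. Activity dynamics for polynomial degree (proof of Lemma 3)

Here $\lambda=O(\ln N)$. Put $\sigma=N^{-\epsilon/3}$, $\theta=\epsilon\eta/40$ and $r=1/\theta$.

For $x\in\mathbb R^N$ and $\alpha\in\{E,I\}$, let $\langle x\rangle_\alpha$ be the average of $x$ over population $\alpha$. Let $(P_\alpha x)_i$ be its average over the inputs of type $\alpha$ of neuron $i$. Set $Q_\alpha x=P_\alpha x-\langle x\rangle_\alpha\mathbf 1$. Norms are the usual unnormalized ones.

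*Step 1: the graph.* With probability tending to one:

1. every neuron has between $(1-\sigma)K_\alpha$ and $(1+\sigma)K_\alpha$ targets in population $\alpha$;
2. every ordered pair of neurons is joined by at most $\sigma K$ directed paths of length two;
3. $\|Q_\alpha\|_{2\to2}\le\sigma$.

The first two properties follow from Chernoff bounds. For the second, condition on the inputs of the endpoint. The number of paths is then a sum of independent indicators with total mean at most $2K^2/N$.

For the third we use the matrix Chernoff bound [14]. It states that independent positive semidefinite $N\times N$ matrices $H_i$ of norm at most $h$, with $\nu=\|\sum\mathbb EH_i\|$, satisfy $\mathbb P(\|\sum H_i\|\ge x)\le N(e\nu/x)^{x/h}$ for $x\ge\nu$.

Take $H_i=v_iv_i^{\mathsf T}$, where $v_i$ is the $i$th row of $Q_\alpha$, and $h=1/K_\alpha$. By symmetry, $\sum\mathbb EH_i$ is a multiple of the projection onto vectors that are supported on population $\alpha$ and have sum zero. Its trace is at most $N/K_\alpha$, so $\nu\le C/K$. Taking $x=\sigma^2$ proves property 3.

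We now fix a graph with these properties. Since $\|Q_\alpha\|_{\infty\to\infty}\le2$, Riesz–Thorin interpolation gives

$$\|Q_\alpha\|_{r\to r}\le2\sigma^{2/r}=o(1/\lambda). \tag{S7}$$

*Step 2: regular profiles.* Let $x_i[t]$ be $K$ times the probability that neuron $i$ fires at time $t$, given $X[t-1]$. Set $x_i[0]=K\rho_0$ and $u[t]=\langle x[t]\rangle_E$. We call a profile $x$ *regular* if, with $u=\langle x\rangle_E$ and $\tilde u=\langle x\rangle_I$,
$$0<u\le B\lambda,\qquad |\tilde u/u-1|\le N^{-\theta},\qquad \|x\|_\infty\le N^\theta,\qquad \|Q_\alpha x\|_r\le N^{-2\theta}\quad(\alpha=E,I).$$
The initial profile is regular.

Let $x$ be regular. Draw independent spikes $X_j$ with probabilities $h_j=x_j/K\le N^{-5\theta}$, and let $x'$ be the next profile. We prove two claims.

- The expected number of spikes at the next step is at most $2MT(u)$.
- If $T(u)\ge M^{\eta-1}$, then with probability at least $1-\exp(-N^{\theta/2})$ the profile $x'$ is regular and $|\langle x'\rangle_E/T(u)-1|\le N^{-\theta/2}$.

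The second claim and a union bound give (F1) until time $\exp(N^{\theta/3})$. The first claim, used at the single stopping time where it is needed, gives (F2).

*Step 3: means.* Put $U_i^\alpha=(P_\alpha x)_i$, so that $|U_i^\alpha-u|\le1$. The counts $m_E,m_I$ of neuron $i$ have means $pU_i^E,qU_i^I$. Hence

$$\mathbb Ee^{sZ_i}\le\exp\big[pU_i^E(e^s-1)+qU_i^I(e^{-gs}-1)\big]\le Ce^{-\kappa u}. \tag{S8}$$

The final bound remains true if one input is omitted, or if any inputs are replaced by Poisson variables with the same means.

Replace the inputs by Poisson variables one at a time. We have $z_+\le e^{sz}/s$ and
$$\sum_k\big|\mathbb P(\mathrm{Ber}(h)=k)-\mathbb P(\mathrm{Poi}(h)=k)\big|e^{sk}\le Ch^2 .$$
So replacing input $j$ changes $\mathbb E(Z_i)_+$ by at most $Ch_j^2e^{-\kappa u}$.

Next, $Z_++Z_+^2\le Cm_Ee^{sZ}$, whose mean for neuron $i$ is at most $CU_i^Ee^{-\kappa u}$. This controls the nonlinearity of $f$, because $0\le\lambda Z_+-K\Phi\le\lambda\gamma Z_+^2$ and $\gamma\le N^{-5\theta}$. It also controls the refractory factor, which is independent of $Z_i$ and has mean $1-h_i$.

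Writing $F(v,w)=\mathbb E[\mathrm{Poi}(pv)-g\,\mathrm{Poi}(qw)]_+$, we obtain in both models

$$\big|\mathbb Ex_i'-\lambda F(U_i^E,U_i^I)\big|\le C\lambda N^{-5\theta}(U_i^E+U_i^I)e^{-\kappa u}. \tag{S9}$$

The Poisson size-bias identity gives $F(v,w)=vR(v,w)$, where $R=p\,\mathbb E[(Z+1)_+/(m_E+1)]$ with Poisson counts. The integrand is at most $e^{s(Z+1)}$, and the derivatives of $R$ are expectations of its unit differences. So $|R|+|\nabla R|\le Ce^{-\kappa u}$ when $|v-u|,|w-u|\le1$.

Property 1 gives $\langle U^\beta\rangle_\alpha=(1+O(\sigma))\langle x\rangle_\beta$ for both types $\beta$. Averaging (S9), we find
$$\mathbb E\langle x'\rangle_\alpha=\lambda F(u,\tilde u)+O(N^{-2\theta}\lambda ue^{-\kappa u}).$$
By Lemma 1(c) and $u=O(\ln N)$, we have $\lambda ue^{-\kappa u}=T(u)N^{o(1)}$. The bound on $\nabla R$ compares $F(u,\tilde u)$ with $F(u,u)$, and (S9) for a constant profile compares $\lambda F(u,u)$ with $T(u)$. Therefore

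$$\begin{aligned}\mathbb E\langle x'\rangle_\alpha&=\lambda F(u,\tilde u)+O\big(N^{-2\theta+o(1)}\big)\,T(u),\\ \lambda F(u,\tilde u)&=\big(1+O(N^{-\theta+o(1)})\big)\,T(u).\end{aligned} \tag{S10}$$

This proves the first claim. The main term is the same for both populations, so their mismatch is not passed on to the next step.

The function $F(v,w)$ is globally Lipschitz. By (S9) and regularity, $\|\mathbb Ex'-\lambda F(u,\tilde u)\mathbf 1\|_r\le C\lambda N^{-2\theta}$. Since $Q_\alpha\mathbf 1=0$, Eq. (S7) gives

$$\|Q_\alpha\mathbb Ex'\|_r=o(N^{-2\theta}). \tag{S11}$$

*Step 4: fluctuations.* By (S8), $\mathbb P(x_i'>N^\theta)\le Ce^{-sN^\theta/\lambda}$. We may thus truncate every $x_i'$ at $N^\theta$. Since $x_i'\le K$, this changes the means by less than any power of $1/N$. Let $\xi_i=\min(N^{-\theta}x_i',1)$.

We use Finner's inequality [15]. Let $Y_i\ge0$ be functions of independent variables, and let $\beta_i\ge0$ be weights. If, for each variable, the functions that depend on it have total weight at most one, then $\mathbb E\prod Y_i^{\beta_i}\le\prod(\mathbb EY_i)^{\beta_i}$.

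Take $Y_i=e^{t\xi_i}$, $\Sigma=\sum\beta_i\xi_i$ and $\nu=\mathbb E\Sigma$. We get $\mathbb Ee^{t\Sigma}\le\exp[\nu(e^t-1)]$ for all real $t$, and hence a tail bound of the kind found in Ref. [16]:
$$\mathbb P(|\Sigma-\nu|>\Delta)\le2\exp[-\Delta^2/(2\nu+\Delta)].$$

First give weight $1/(2K)$ to each neuron of population $\alpha$, as property 1 allows. Then $\nu$ is of order $MT(u)N^{-\theta}\ge N^{39\theta}$. Except with probability $2\exp(-cN^{29\theta})$,
$$|\langle x'-\mathbb Ex'\rangle_\alpha|\le N^{-5\theta}T(u).$$

Then give weight $1/(2\sigma K)$ to each input of type $\alpha$ of a neuron $i$, as property 2 allows. Here $\nu\le1/\sigma$ and $1/\sigma\ge N^{13\theta}$. Except with probability $2\exp(-cN^{3\theta})$,
$$|(P_\alpha(x'-\mathbb Ex'))_i|\le N^{-4\theta}.$$

When these bounds hold for all $i$ and $\alpha$, we have $\|Q_\alpha(x'-\mathbb Ex')\|_r\le2N^{-3\theta}$. Together with (S10), (S11) and $\max T\sim B\lambda/2$, they prove the second claim. ∎

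## II. Larremore *et al.* model (proof of Lemma 4)

### A. Conditioning on the spike history

For small degrees the contraction (S7) is not available. Instead we reveal the spikes and keep the graph hidden, an idea related to Bolthausen's conditioning method for Gaussian couplings [17].

Let $\mathcal F_t$ be generated by $\rho_0$ and $X[0],\dots,X[t]$. Let $\pi$ be the uniform law on sets $S$ of $K_E$ excitatory and $K_I$ inhibitory neurons, and write $\pi(\cdot)$ for its expectation. Let $\Phi_t(S)$ be the probability (1) for the input set $S$ in the state $X[t]$, and put $H_t=\pi(\Phi_t)$.

Let $d_i^t$ be the density, with respect to $\pi$, of the conditional law of the inputs of neuron $i$ given $\mathcal F_t$. Initially $d_i^0(S)=\mathbf 1_{i\notin S}/(1-K/N)$. Hence $d_i^0\le2$ and $\sum_{i\in\alpha}d_i^0=N_\alpha$.

The likelihood of a spike history is a product over neurons, and the factor of neuron $i$ involves only its own input set. So the input sets remain independent given $\mathcal F_t$. It follows that the spikes $X_i[t+1]$ are conditionally independent, with probabilities $h_i=\pi(d_i^t\Phi_t)$. By Bayes' rule,
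$$d_i^{t+1}=\begin{cases}d_i^t\,\Phi_t/h_i&\text{if }X_i[t+1]=1,\\ d_i^t\,(1-\Phi_t)/(1-h_i)&\text{otherwise.}\end{cases}$$

Therefore $\mathbb E[\max_Sd_i^{t+1}\mid\mathcal F_t]\le2\max_Sd_i^t$. Since $\pi(d_i^t)=1$, we get $\mathbb E\,\pi((d_i^t)^2)\le2^{t+1}$.

For each $S$, the martingales $d_i^t(S)$ have increments that are conditionally independent for different $i$. They are thus orthogonal, and
$$\mathbb E\,\pi\Big(\big(\textstyle\sum_{i\in\alpha}d_i^t-N_\alpha\big)^2\Big)\le2^{t+1}N_\alpha .$$
The Cauchy–Schwarz inequality and $\pi(\Phi_t^2)\le H_t$ now give, with the convention $0/0=0$,

$$\mathbb E\,\frac{\big(\sum_{i\in\alpha}h_i-N_\alpha H_t\big)^2}{N_\alpha H_t}\le2^{t+1}. \tag{S12}$$

This bound does not depend on $K$.

In this section put $\theta=\epsilon\eta/4$ and $t_N=\frac\theta2\log_2N$. Let $n_\alpha[t]$ be the number of spikes in population $\alpha$. By (S12) and Chebyshev's inequality, with probability $1-O(N^{-\theta/2})$ we have, for both $\alpha$ and all $t\le t_N$,
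$$\Big(\sum_{i\in\alpha}h_i-N_\alpha H_t\Big)^2\le N^\theta N_\alpha H_t,\qquad \Big(n_\alpha[t+1]-\sum_{i\in\alpha}h_i\Big)^2\le N^\theta\sum_{i\in\alpha}h_i ,$$
and also $(n_\alpha[0]-N_\alpha\rho_0)^2\le N^\theta N_\alpha\rho_0$. On this event,

$$\begin{aligned}NH_t\ge\tfrac12N^{4\theta}\ &\Longrightarrow\ n_\alpha[t+1]=N_\alpha H_t\big(1+O(N^{-\theta})\big),\\ NH_t\le2N^{-4\theta}\ &\Longrightarrow\ n_\alpha[t+1]=0 .\end{aligned} \tag{S13}$$

### B. Comparison with the tree-like map

Set $u=u[t]=Kn_E[t]/N_E$ and $\rho=u/K$. Assume inductively that
$$n_\alpha[t]=N_\alpha\rho\,\big(1+O(N^{-\theta})\big),\qquad n_\alpha[t]\ge cN^{4\theta},\qquad u\le B\lambda .$$
This holds at $t=0$. Under $\pi$, the counts $m_E,m_I$ are independent and hypergeometric, whereas in (2) they are binomial. Let $C_1=8/(\kappa\epsilon)$.

Suppose first that $u\le C_1L$. The probability that $m_\alpha=m$ is
$$\binom{K_\alpha}{m}\prod_{j=0}^{m-1}\frac{n_\alpha-j}{N_\alpha-j}\prod_{j=0}^{K_\alpha-m-1}\Big(1-\frac{n_\alpha-m}{N_\alpha-m-j}\Big).$$
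For $m\le L^2$, every fraction equals $\rho(1+O(N^{-\theta}))$. Since $\rho\to0$, the ratio to the binomial probability is $1+O(L^2N^{-\theta})$.

Under either law, $\mathbb P(m_\alpha\ge k)\le(2u)^k/k!$. Larger values of $m$ thus have probability at most $e^{-L^2}$, which is negligible because $T(u)\ge N^{-C}$ by Lemma 1(c). Hence
$$NH_t=MT(u)\big(1+O(L^2N^{-\theta})\big).$$
Since $M^\eta\ge N^{4\theta}$, Eq. (S13) gives (F1) and (F2). In the case (F1), it also gives the induction hypothesis at time $t+1$.

Suppose now that $u>C_1L$. Then $T(u)\le M^{-\eta-1}$ by Lemma 1(c), so only (F2) has to be checked. The exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement [18]. This gives $KH_t\le(\lambda/s)e^{-\kappa u/2}$, so $NH_t\le N^{-2}$. By (S13), the network is silent at time $t+1$. ∎
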